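# Oracle Inequalities for Subsampled Bagged Posteriors: Prediction with Any Prior Under Bounded Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under misspecification, the Bayesian posterior predictive can fail to catch up with the best distribution in the model, even when that distribution has prior mass one half. Bagging the posterior ("BayesBag") has been observed to improve prediction. We prove finite-sample guarantees for it when each bag consists of $M$ of the $N$ i.i.d. observations, drawn without replacement. Suppose that likelihood ratios within the model are at most $\lambda$. Then, for every prior and every data distribution, the Kullback–Leibler risk of the bagged predictive is bounded by Barron's index of resolvability, with leading constant one. The bound holds in expectation, with no remainder, if $M/N\le(\lambda-1-\log\lambda)/(\lambda-1)^2$. It holds with remainder $C/M$ with probability at least $1-2e^{-N/(CM)}$, where $C$ is polynomial in $\lambda$. We impose no convexity, entropy, testing, or Bernstein condition, and the likelihood is not tempered. The largest safe fraction $M/N$ is of order $1/\lambda$ and tends to $1/2$ as $\lambda\to1$. With replacement, no fixed positive fraction is safe. The starting point is an information inequality that holds for every Bayesian model.

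## 1 Introduction

The posterior predictive is the optimal forecast when the parameter comes from the prior and the data come from the model. When the model is wrong, one hopes at least to predict about as well as its best member. Standard Bayesian inference does not ensure this (Grünwald and Langford, 2007; Grünwald and van Ommen, 2017). General convergence theorems therefore impose conditions that relate the model to the unknown data distribution (Kleijn and van der Vaart, 2006). An analyst who distrusts the model is poorly placed to check them.

BayesBag averages the posterior over resampled datasets (Bühlmann, 2014). Huggins and Miller (2019) developed it as a general remedy for misspecification and proved a Bernstein–von Mises theorem for regular parametric models. They also reported predictive gains in hierarchical and sparse logistic regression, which their theorem does not address, and they asked for a finite-sample theory.

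This paper gives such a theory for prediction. Given i.i.d. data $X_1,\dots,X_N$ from $P_\circ$ and a prior $\Pi_0$, define the bagged posterior and its predictive density by
$$
\Pi^*=\binom NM^{-1}\sum_{|S|=M}\Pi(\cdot\mid X_S),\qquad p^*=\int p_\theta\,\Pi^*(d\theta). \tag{1}
$$
Each term is an ordinary posterior, given the observations indexed by the bag $S$. Huggins and Miller draw bags with replacement. We draw them without replacement, and we will see that this change is necessary.

Write $K(p)=\mathrm{KL}(P_\circ\|p)$. Our benchmark is the index of resolvability (Barron, 1998; Zhang, 2006),
$$
\mathcal R_n=\inf_\rho\Big\{\int K(p_\theta)\,\rho(d\theta)+\frac{\mathrm{KL}(\rho\|\Pi_0)}{n}\Big\},
$$
where $\rho$ ranges over distributions on the parameter space. It is close to the risk of the best parameter whenever good parameters have appreciable prior mass. Our main theorem states that if likelihood ratios within the model are at most $\lambda$, then
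$$
\Pr\Big\{K(p^*)\le \mathcal R_M+\frac CM\Big\}\ge 1-2e^{-N/(CM)} \tag{2}
$$
for every prior and every $P_\circ$, with $C$ depending only on $\lambda$. Under the same assumption the standard posterior predictive can be inconsistent, and raising the likelihood to a deterministic power does not give the rate in (2).

**Overview.** Section 2 explains the mechanism and its practical consequences. Section 3 states the information inequality, an exact bound in expectation, the bound (2), and counterexamples that locate the largest safe bag size. It also covers unbounded likelihood ratios, at the price of a tail term. Section 4 compares the results with earlier work. All proofs are in Appendix A.

## 2 Methodology and motivation

### 2.1 Theoretical motivation

Let $p(\cdot\mid X_{1:M})$ be the standard posterior predictive from $M$ observations, and put
$$
\bar p_k=\mathbb E\{p(\cdot\mid X_{1:M})\mid X_{1:k}\},\qquad k=0,\dots,M. \tag{3}
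$$
The last member of this sequence is the standard predictive. The first averages it over all datasets from $P_\circ$. We call $\bar p_0$ the *ideal* bagged predictive. It corresponds to the Jeffrey conditionalization by which Huggins and Miller (2019, Appendix A) interpret BayesBag.

Theorem 3.1 shows that the average risk of $\bar p_0,\dots,\bar p_M$ is at most $\mathcal R_{M+1}$ in every model. By convexity, so is the risk of $\bar p_0$. Thus any excess of the standard predictive over the benchmark is due to its variability across datasets.

The $\bar p_k$ depend on $P_\circ$, but we can compare them with $p^*$, which has the same mean. Split the variance of the standard predictive into interactions among $j=1,2,\dots$ observations. On average over $k$, the sequence (3) retains a fraction $1/(j+1)$ of the variance of order $j$. Bagging retains at most $(M/N)^j$. Since $2^{-j}\le1/(j+1)$, bagging removes enough variance at every order once $M\le N/2$. Log loss is not exactly quadratic, and this is where $\lambda$ enters.

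A bound in expectation is not enough under misspecification. A mixture can beat every member of the model, so rare large gains can conceal frequent losses.

**Example 2.1 (Two wrong coins).** Put equal prior mass on $\mathrm{Bern}(1/3)$ and $\mathrm{Bern}(2/3)$, and let $P_\circ=\mathrm{Bern}(1/2+N^{-1/2})$. With probability bounded away from zero, the posterior settles on the worse coin and has excess risk of order $N^{-1/2}$. Smaller bags disagree about which coin is better, so their average forecast is closer to $1/2$. By (2), at any fixed confidence level a suitable $M\asymp N$ gives excess risk at most of order $1/N$.

### 2.2 BayesBag in practice

#### 2.2.1 Choosing the bag size

If likelihood ratios are at most $\lambda$, then $M\le3N/(4\lambda+2)$ suffices in expectation, and $M\le N/\{C\log(2/\delta)\}$ suffices for confidence $1-\delta$. Neither choice depends on $P_\circ$, the prior, or the size of the model. The choice $M=\lceil N/\log^2N\rceil$ does not require knowing $\lambda$ either (Corollary 3.4).

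**Example 2.2 (Sparse logistic regression).** Take covariates in $[-1,1]^D$ and coefficients with $\|\beta\|_1\le b$, so that $\lambda=e^b$. The prior draws a size $s\ge1$ with probability proportional to $2^{-s}$, a uniform support of that size, and uniform coefficients in the $\ell_1$ ball on that support.

Given $\beta\ne0$, let $\rho$ be uniform on the copy of that ball contracted toward $\beta$ by the factor $1/M$. This gives
$$
\mathcal R_M\le\inf_{\beta\neq 0}\Big\{K(p_\beta)+\frac{\|\beta\|_0\log(2DM)+2b}{M}\Big\}.
$$
So (2) adapts to sparsity, with no further condition on the design or on the true regression function.

**Example 2.3 (Gaussian regression).** Let the model be $Y\mid Z\sim\mathcal N(f_\theta(Z),\sigma^2)$, with $\sigma$ fixed and any prior on a uniformly bounded class of functions. Log-likelihood ratios are $O(1+|y|)$. If $Y$ is sub-Gaussian, Theorem 3.3 applies at the level $\lambda=e^{O(\sqrt{\log N})}$. For a suitable $M=N^{1-o(1)}$, it gives $K(p^*)\le\mathcal R_M+N^{-1+o(1)}$ with probability tending to one.

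#### 2.2.2 Model criticism

Suppose again that likelihood ratios are at most $\lambda$. Let $v^*=\int\operatorname{var}_{\Pi^*}\{\log p_\theta(x)\}\,P_\circ(dx)$. A centered variable $\xi\le\log\lambda$ satisfies $\log\mathbb Ee^\xi\le\lambda\mathbb E\xi^2/2$. Hence, on the event in (2),
$$
\int K(p_\theta)\,\Pi^*(d\theta)\le\mathcal R_M+\frac CM+\frac\lambda2v^*.
$$
On this event, a bagged posterior whose draws are much worse than the benchmark must also be diffuse. In binary regression, $v^*$ is at most the bagged variance of the logit, averaged over covariates. That quantity can be estimated without new labels.

#### 2.2.3 Choosing the number of bags

Our theorems concern the complete average (1). With likelihood ratios at most $\lambda$, using $B$ independent random bags instead adds at most $\lambda/B$ to the expected risk (Appendix A.2).

## 3 Theory of prediction with BayesBag

### 3.1 Background

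The sample and parameter spaces are standard Borel, and $p_\theta(x)$ is a jointly measurable density for $P_\theta$. Regression is included by absorbing the covariate distribution into the reference measure. The marginal likelihood is $m_n(x_{1:n})=\int\prod_ip_\theta(x_i)\,\Pi_0(d\theta)$. We write $P_\circ f=\int f\,dP_\circ$ and assume $\mathcal R_1<\infty$, since otherwise the bounds are vacuous.

Let $\Lambda(x)\in[1,\infty)$ be a measurable envelope, meaning that $p_\theta(x)\le\Lambda(x)p_{\theta'}(x)$ for all $\theta,\theta'$. For $\lambda\ge1$, set
$$
t(\lambda)=P_\circ\{\mathbf 1(\Lambda>\lambda)\log\Lambda\}.
$$
Likelihood ratios are *bounded* if $\Lambda\le\lambda$ everywhere, in which case $t(\lambda)=0$. Boundedness is a property of the model alone.

### 3.2 The ideal bagged posterior

The first result does not require an envelope.

**Theorem 3.1.** *For every model, prior, data distribution, and $M\ge1$,*
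$$
K(\bar p_0)\le\frac1{M+1}\sum_{k=0}^M\mathbb EK(\bar p_k)\le\frac{\mathrm{KL}(P_\circ^{M+1}\|m_{M+1})}{M+1}\le\mathcal R_{M+1}.
$$

Barron's (1987) identity equates the third quantity with the average risk of the posterior predictives at sample sizes $0,\dots,M$. Theorem 3.1 instead concerns the single posterior at sample size $M$.

### 3.3 An exact bound in expectation

Define $\gamma(u)=(u-1-\log u)/(u-1)^2$, with $\gamma(1)=1/2$. This function is decreasing and satisfies $\gamma(u)\ge3/(4u+2)$.

**Theorem 3.2.** *Let $p^*$ be given by (1), and let $\lambda\ge1$. If $M/N\le\gamma(\lambda)$, then*
$$
\mathbb EK(p^*)\le\frac{\mathrm{KL}(P_\circ^{M+1}\|m_{M+1})}{M+1}+t(\lambda)\le\mathcal R_{M+1}+t(\lambda).
$$

### 3.4 A high-probability oracle inequality

The following theorem is our main result.

**Theorem 3.3.** *There is an absolute constant $a$ with the following property. Let $p^*$ be given by (1), with $1\le M\le N$. Let $\lambda\ge1$ and $C=(2\lambda)^a$. Then, for every prior and every $P_\circ$,*
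$$
K(p^*)\le\mathcal R_M+\frac CM+t(\lambda)
$$
*with probability at least $1-2e^{-N/(CM)}-NP_\circ(\Lambda>\lambda)$.*

Uniform convergence is unavailable here, because the model may be arbitrarily large. The proof studies the log Bayes factor of the model against a bagged predictive built from other observations. We show that its variance can be large only if its mean is very negative. This remains true after conditioning on any symmetric event that is not too rare, and we take that event to be the failure of the theorem.

Let $K_\circ$ be the essential infimum of $K(p_\theta)$ under the prior. Restricting the prior to $\{K(p_\theta)\le K_\circ+\epsilon\}$ shows that $\mathcal R_n\to K_\circ$. The Borel–Cantelli lemma then gives the following.

**Corollary 3.4.** *Suppose that likelihood ratios are bounded and $M=\lceil N/\log^2N\rceil$. Almost surely, $K(p^*)\le\mathcal R_M+C/M$ for all large $N$. In particular, $\limsup_NK(p^*)\le K_\circ$ almost surely.*

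### 3.5 Sharpness

**Theorem 3.5.** *Fix $\lambda>1$ and $q>0$, and let $M=\lfloor qN\rfloor$. Suppose that either*

*(a) bags are drawn without replacement and $\min(1/2,\,12/\lambda)<q\le1$, or*

*(b) bags are drawn with replacement.*

*Then there are a countable model with $\Lambda\le\lambda$, a prior, and a distribution $P_\circ$, none depending on $N$, with the following properties. The unique minimizer $\theta_\circ$ of $K(p_\theta)$ has prior mass at least $1/2$, and*
$$
\limsup_{N\to\infty}\mathbb EK(p^*)>K(p_{\theta_\circ}).
$$

The case $q=1$ of (a) is the standard posterior. By Theorems 3.2 and 3.5, the largest fraction that is safe for all models with $\Lambda\le\lambda$ lies between $3/(4\lambda+2)$ and $\min(1/2,12/\lambda)$.

Tempering does not reproduce Theorem 3.3. The $\zeta$-power posterior is proportional to $\prod_np_\theta(X_n)^\zeta\,\Pi_0(d\theta)$.

**Proposition 3.6.** *There is $c>0$ such that the following holds for all large $N$ and every deterministic $\zeta\ge0$. For some $P_\circ$ and some two-point model with $\Lambda\le2$ and uniform prior, the risk of the $\zeta$-power predictive exceeds $\min_\theta K(p_\theta)$ by at least $c/(\sqrt N\log N)$ with probability at least $c$.*

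## 4 Discussion

### 4.1 Bayesian prediction under misspecification

The closest classical result is the resolvability bound for the Cesàro average of posterior predictives, also called the progressive mixture (Barron, 1987, 1998; Yang and Barron, 1999; Catoni, 2004). It needs no envelope, but it holds only in expectation. Audibert (2007) showed that the deviations of this rule can have order $N^{-1/2}$.

Power posteriors attain fast rates under central conditions involving $P_\circ$ (Zhang, 2006; Grünwald and Mehta, 2020), and SafeBayes learns a suitable power from the data (Grünwald, 2012). Høgsgaard, Rebeschini and Wegel (2026) showed that sufficiently tempered exponential weights are optimal in expectation for bounded aggregation, without a Bernstein condition. Failure in probability is known for squared loss (Dai, Rigollet and Zhang, 2012; Lecué and Mendelson, 2013), and Proposition 3.6 is a log-loss version of those examples. For bounded likelihood ratios, Theorem 3.3 gives the fast rate in probability, with arbitrary priors and untempered posteriors of a single sample size.

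### 4.2 Bagging and aggregation

The later theory of BayesBag concerns reproducibility of model probabilities and credible sets (Huggins and Miller, 2023, 2024). Fushiki (2005) compared bootstrap and Bayesian prediction by asymptotic expansion in regular misspecified models. Larsen (2023) proved that bagging is optimal for realizable classification. Subsampled bagging was studied by Bühlmann and Yu (2002), and the effect of bagging on interactions of different orders by Buja and Stuetzle (2006).

Estimators designed for aggregation also satisfy high-probability oracle inequalities (Audibert, 2007; Lecué and Rigollet, 2014; van der Hoeven, Zhivotovskiy and Cesa-Bianchi, 2023). They depend more favorably on the confidence level and on the range of the loss, but they use objectives other than the likelihood. Compton et al. (2026) treat finite dictionaries with unbounded ratios. Predictively oriented posteriors (McLatchie et al., 2025) compete with the best mixture, a stronger benchmark, at a rate of about $N^{-1/2}$.

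Our tools are standard. They are the decomposition of Hoeffding (1948), decoupling by relative entropy (Zhang, 2006; Xu and Raginsky, 2017), and the near-independence of a sample conditioned on an event (Csiszár, 1984). The counterexamples use step-function priors like those of Diaconis and Freedman (1993). We have not found Theorem 3.1 or Lemma A.3 in the literature.

### 4.3 Limitations

The guarantees concern log loss. They do not assert that $\Pi^*$ contracts or that its credible sets have a given coverage. Theorem 3.5 shows that bags of size $O(N/\lambda)$ are unavoidable in the worst case, although particular models may tolerate much larger ones. We have not determined the exact critical fraction for $\lambda>1$, nor optimized the exponent $a$.

## Appendix A: Proofs

We write $P=P_\circ$ and $\phi(u)=u-1-\log u=\gamma(u)(u-1)^2$. The norm $\|\cdot\|$ is that of $L^2(P)$, or of $L^2(P\otimes P)$ for functions of two variables. We use the Donsker–Varadhan inequality $\int f\,d\mu\le\mathrm{KL}(\mu\|\nu)+\log\int e^f d\nu$.

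### A.1 Proof of Theorem 3.1

The first inequality is Jensen's. For the last, marginalizing out $\theta$ gives
$$
\mathrm{KL}(P^n\|m_n)\le\mathrm{KL}\big(\rho(d\theta)P^n\,\big\|\,\Pi_0(d\theta)P_\theta^n\big)=\mathrm{KL}(\rho\|\Pi_0)+n\int K(p_\theta)\,d\rho .
$$
In particular, the posterior is almost surely well defined.

For the middle inequality, draw $X_{1:M}\sim P^M$ and then $\vartheta\sim\Pi(\cdot\mid X_{1:M})$. Call the joint law $J$. Under both $J$ and the Bayesian joint law $\Pi_0(d\theta)P_\theta^M$, the parameter has the same conditional law given the data. The divergence between the two joint laws is therefore $\mathrm{KL}(P^M\|m_M)$. Applying the chain rule with the parameter first,
$$
\mathrm{KL}(P^M\|m_M)=\mathrm{KL}(J_\vartheta\|\Pi_0)+\sum_{k=0}^{M-1}\mathbb E\,\mathrm{KL}(J_{X_{k+1}\mid\vartheta,X_{1:k}}\|P_\vartheta).
$$
Average the two arguments of the $k$th summand over $\vartheta$ given $X_{1:k}$. The first becomes $P$, because the data are independent. The second becomes $\bar p_k$. By joint convexity of the divergence, the summand is at least $\mathbb EK(\bar p_k)$. To finish, use $\mathrm{KL}(P^{M+1}\|m_{M+1})=\mathrm{KL}(P^M\|m_M)+\mathbb EK(\bar p_M)$. ∎

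### A.2 Proof of Theorem 3.2

Direct integration and the substitution $s=e^v/(1+e^v)$ give
$$
\gamma(u)=\int_0^1\frac{s\,ds}{1-s+su},\qquad \gamma(e^w)=\int_{\mathbb R}\frac{e^{2v}\,dv}{(1+e^{v+w})(1+e^v)^2}.
$$
The first formula shows that $\gamma$ is decreasing and $\gamma(u)\le1/u$. With Jensen's inequality, it also gives $\gamma(u)\ge3/(4u+2)$. The second integrand is jointly log-concave in $(v,w)$, and marginals of log-concave functions are log-concave (Prékopa, 1973). Hence $w\mapsto\gamma(e^w)$ is log-concave, so
$$
\gamma(\lambda\alpha)/\gamma(\alpha)\ge\gamma(\lambda)/\gamma(1)=2\gamma(\lambda)\qquad(0<\alpha\le1). \tag{4}
$$

Put $u_k=\bar p_k/\bar p_0$ and $u^*=p^*/\bar p_0$. At each $x$ these have mean one, so
$$
\mathbb EK(p^*)=K(\bar p_0)+P\,\mathbb E\phi(u^*),\qquad \mathbb EK(\bar p_k)=K(\bar p_0)+P\,\mathbb E\phi(u_k). \tag{5}
$$

Fix $x$ with $\Lambda(x)\le\lambda$, and let $q=M/N\le1/2$. Let $v_j$ be the total variance of the order-$j$ terms in the Hoeffding decomposition of $u_M(x)$. Since $u^*(x)$ is the U-statistic with this kernel,
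$$
\operatorname{var}u^*=\sum_{j=1}^Mv_j\frac{\binom Mj}{\binom Nj}\le\sum_{j=1}^Mv_jq^j,\qquad \operatorname{var}u_k=\sum_{j=1}^Mv_j\frac{\binom kj}{\binom Mj}.
$$
We have $\sum_{k=0}^M\binom kj=\frac{M+1}{j+1}\binom Mj$ and $q^j\le2q/(j+1)$. Therefore
$$
\operatorname{var}u^*\le\frac{2q}{M+1}\sum_{k=0}^M\operatorname{var}u_k.
$$
All these variables lie in $[\alpha,\lambda\alpha]$, where $\alpha=\inf_\theta p_\theta(x)/\bar p_0(x)\le1$. Thus $\mathbb E\phi(u^*)\le\gamma(\alpha)\operatorname{var}u^*$ and $\mathbb E\phi(u_k)\ge\gamma(\lambda\alpha)\operatorname{var}u_k$. By (4) and $q\le\gamma(\lambda)$,
$$
\mathbb E\phi(u^*)\le\frac1{M+1}\sum_{k=0}^M\mathbb E\phi(u_k).
$$

If instead $\Lambda(x)>\lambda$, use $\mathbb E\phi(u^*)=-\mathbb E\log u^*\le\log\Lambda(x)$ and $\phi(u_k)\ge0$. Integrate over $x$, and apply (5) and Theorem 3.1. ∎

For the claim in Section 2.2.3, condition on the data and let $u$ be the ratio of the $B$-bag predictive to $p^*$. It has mean one, lies in some interval $[\alpha,\lambda\alpha]$, and has variance at most $\lambda\alpha/B$. Hence $-\mathbb E\log u\le\gamma(\alpha)\lambda\alpha/B\le\lambda/B$.

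### A.3 Proof of Theorem 3.3

Below, $c$ and $C$ are positive constants that may change from line to line. Both $C$ and $1/c$ are bounded by fixed powers of $2\lambda$.

**Reduction.** Fix $\rho$ attaining $\mathcal R_M$ to within $1/M$. Put $\kappa=\mathrm{KL}(\rho\|\Pi_0)$ and $\ell=\int\log p_\theta\,d\rho$. Then $K(p^*)-\int K(p_\theta)\,d\rho=P(\ell-\log p^*)$. We will prove that, when $\Lambda\le\lambda$ everywhere,
$$
\Pr\{MP(\ell-\log p^*)>\kappa+C\}\le2e^{-N/(CM)}. \tag{6}
$$
The proof does not use that the $p_\theta$ integrate to one. The general case therefore follows by applying (6) to $P(\cdot\mid\Lambda\le\lambda)$, conditionally on all observations lying in $\{\Lambda\le\lambda\}$. That event fails with probability at most $NP(\Lambda>\lambda)$, and the set $\{\Lambda>\lambda\}$ contributes at most $t(\lambda)$ to $P(\ell-\log p^*)$.

Discard the common zero set of the densities, which is $P$-null, and divide them all by one fixed $p_\theta$. Now all mixtures of the $p_\theta$, and all ratios of two mixtures, lie in $[1/\lambda,\lambda]$. Set $L=\lfloor N/(8M)\rfloor$. We may assume $L\ge C$, since otherwise (6) is trivial after enlarging its constant.

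An *array* is a table of distinct indices with $L$ columns and, unless stated otherwise, $M$ rows. A *transversal* is a bag containing one entry from each row. For an array $I$, let $g_I$ be the average of $p(\cdot\mid X_S)$ over its transversals $S$. Then $p^*$ is the average of $g_I$ over all arrays. For a bag $S$ disjoint from $I$, define the log Bayes factor
$$
H(I,S)=\log m_M(X_S)-\sum_{i\in S}\log g_I(X_i).
$$

In the next three lemmas, the data have an arbitrary exchangeable law $Q$ with $\mathrm{KL}(Q\|P^N)\le L$. The symbol $\mathbb E$ refers to $Q$ together with any auxiliary randomization.

**Lemma A.1.** *If a bag $S$ is disjoint from a set $O$ of at most $2ML$ indices, then $\mathbb E\,\mathrm{KL}(Q_{X_S\mid X_O}\|P^M)\le1$.*

*Proof.* The numbers $d_n=\mathbb E\,\mathrm{KL}(Q_{X_n\mid X_{1:n-1}}\|P)$ sum to at most $L$. They are nondecreasing, by convexity and exchangeability. So $d_n\le2L/N\le1/M$ for $n\le N/2$. The divergence in question is a sum of $M$ such terms, because $2ML+M\le N/2$. ∎

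The next lemma shows that a partly drawn bag can be completed from a different array at little cost.

**Lemma A.2.** *Let $I,I'$ be disjoint arrays with $m\ge0$ rows, and let $X^*_{1:m}$ be the observations in a uniformly random transversal of $I'$. Let $f$ be a bounded symmetric function of $m$ observations with values in a Hilbert space. It may also depend on observations outside $I\cup I'$.*

*Let $f_k$ be the average of $f(X^*_{1:k},z_{k+1:m})$ as each $z_i$ ranges over the observations in row $i$ of $I$. Define $f_k'$ in the same way using $I'$. Then $(f_k,f_k')$ and $(f_k',f_k)$ have the same law, and*
$$
(m+1)\,\mathbb E\|f_0-f_0'\|^2+\sum_{k=0}^m\mathbb E\|f_k-f_k'\|^2\le\frac9L\sum_{k=0}^m\mathbb E\|f_k\|^2.
$$

*Proof.* Swapping rows $k+1,\dots,m$ of the two arrays proves the first claim.

For the second, merge corresponding rows into rows of length $2L$. By exchangeability, we may put these rows in random order and split each independently and uniformly into halves. We prove the inequality for fixed data under this randomization.

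Expand $f$ on the product of the merged rows in a product orthonormal basis, where the basis for each row includes the constant function. Let $w_J$ be the total squared norm of the coefficients whose nonconstant factors lie exactly in the set of rows $J$.

Within a row, the basis functions evaluated at $X_i^*$ are orthonormal. The averages of the nonconstant basis functions over a random half are centered and uncorrelated, with variance $\varrho=1/(2L-1)$. Their averages over the other half have the opposite sign. So if $i(J,k)$ rows of $J$ come after position $k$, then, given the order of the rows,
$$
\mathbb E\|f_k\|^2=\sum_Jw_J\varrho^{i(J,k)},\qquad \mathbb E\|f_k-f_k'\|^2=4\sum_Jw_J\varrho^{i(J,k)}\mathbf 1\{i(J,k)\text{ odd}\}.
$$

A random order together with a uniform $k\in\{0,\dots,m\}$ is a random order of the rows and one separator. Hence $i(J,k)$ is uniform on $\{0,\dots,|J|\}$. Put $w=(m+1)\sum_Jw_J/(|J|+1)$. Then
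$$
\sum_k\mathbb E\|f_k\|^2\ge w,\qquad\sum_k\mathbb E\|f_k-f'_k\|^2\le\frac{4\varrho}{1-\varrho^2}\,w.
$$
Since $\varrho^j\le2\varrho/(j+1)$ for $j\ge1$, we also have $(m+1)\mathbb E\|f_0-f_0'\|^2\le8\varrho w$. For $L\ge2$, the two upper bounds sum to at most $9w/L$. ∎

**Lemma A.3.** *There is a number $\Sigma\ge1$, depending on $Q$, such that for pairwise disjoint arrays $I,I'$ and bags $S,S'$,*
$$
\mathbb EH(I,S)\le C-c\Sigma,\qquad \mathbb E\{H(I,S)-H(I,S')\}^2\le C\Sigma,\qquad M\,\mathbb E\|g_I-g_{I'}\|^2\le C\Sigma.
$$

*Proof.* By exchangeability, none of these quantities depends on the choice of indices. Fix three disjoint arrays $I^0,I,I'$. Draw a uniform transversal $X^*_{1:M}$ of $I'$, and then draw $\vartheta\sim\Pi(\cdot\mid X^*_{1:M})$. Put
$$
g=g_{I^0},\quad r_\theta=p_\theta/g,\quad u(x_{1:M})=p(\cdot\mid x_{1:M})/g,\quad H(x_{1:M})=\log\int\prod_ir_\theta(x_i)\,d\Pi_0,
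$$
and abbreviate $H=H(X^*_{1:M})$.

Define $u_k,u'_k$ as in Lemma A.2. Let $\mathcal G_k$ be generated by the observations in $I^0\cup I$ and by $X^*_{1:k}$. Then $u_k$ is $\mathcal G_k$-measurable. In contrast, $u_k'$ is the conditional mean of $r_\vartheta$ given all the data and the first $k$ draws.

Let $\Sigma_1=\sum_{k=0}^M\mathbb E\|u_k-1\|^2$. Lemma A.2, applied to $u-1$, gives
$$
M\,\mathbb E\|g_I-g_{I'}\|^2+\sum_{k=0}^M\mathbb E\|u_k-u_k'\|^2\le C\Sigma_1/L. \tag{7}
$$
An exchangeable pair $(A,A')$ of positive variables satisfies
$$
\mathbb E(A'/A)-1=\tfrac12\mathbb E\{(A-A')^2/(AA')\}. \tag{8}
$$
Both $u_k$ and $u_k'$ are averages over bags disjoint from $I^0$, so $\mathbb EPu_k=\mathbb EPu_k'=\mathbb EP(g_{I'}/g_I)$. By (7) and (8),
$$
\mathbb EP(u_k-1)=\mathbb EP(u_k'-1)\le C\Sigma_1/(LM). \tag{9}
$$

*Step 1: decoupling.* For $k=1,\dots,M$, let $T_k(\theta,x)$ be a $\mathcal G_{k-1}$-measurable function, bounded away from $0$ and $\infty$. Given $\mathcal G_0$, the product $\prod_k\{T_k(\theta,x_k)/PT_k(\theta,\cdot)\}$ has mean one under $\Pi_0\otimes P^M$. The Donsker–Varadhan inequality and Lemma A.1 give
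$$
\sum_k\mathbb E\{\log T_k(\vartheta,X_k^*)-\log PT_k(\vartheta,\cdot)\}\le1+\mathbb E\,\mathrm{KL}\{\Pi(\cdot\mid X^*_{1:M})\|\Pi_0\}.
$$
By Bayes' rule, the last expectation equals $\sum_k\mathbb E\log r_\vartheta(X_k^*)-\mathbb EH$. Using $\log s\le s-1$, we obtain
$$
\mathbb EH+\sum_k\mathbb E\log\frac{T_k(\vartheta,X^*_k)}{r_\vartheta(X_k^*)}\le1+\sum_k\mathbb E\{PT_k(\vartheta,\cdot)-1\}. \tag{10}
$$

Next let $e_k$ be $\mathcal G_{k-1}$-measurable functions, and let $\eta>0$ satisfy $|\eta e_k|\le1$. The same argument without $\vartheta$, together with $\exp(s)\le1+s+s^2$ for $|s|\le1$, gives
$$
\sum_k\mathbb E\{e_k(X_k^*)-Pe_k\}\le\eta\sum_k\mathbb E\|e_k\|^2+1/\eta. \tag{11}
$$
If $0\le e_k\le C$, applying (11) to $\pm e_k$ yields
$$
\sum_k\mathbb Ee_k(X_k^*)\le2\sum_k\mathbb EPe_k+C,\qquad \sum_k\mathbb EPe_k\le2\sum_k\mathbb Ee_k(X_k^*)+C. \tag{12}
$$

*Step 2: variability of the predictive.* Take $T_k=r_\theta/u_{k-1}$. Then $\mathbb EPT_k(\vartheta,\cdot)=\mathbb EP(u'_{k-1}/u_{k-1})$. By (7) and (8), the right side of (10) is at most $1+C\Sigma_1/L$.

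On $[1/\lambda,\lambda]$ we have $\log s\le s-1-c(s-1)^2$ and $|\log s|\le C|s-1|$. Apply (11) with $e_k=\log u_{k-1}$, and use (9) and $\|u_M-1\|^2\le C$. This gives
$$
\sum_{k=1}^M\mathbb E\log u_{k-1}(X_k^*)\le(C/L-c+C\eta)\Sigma_1+C+1/\eta.
$$
Choose $\eta$ to be a small constant. Since $L\ge C$, inequality (10) becomes
$$
\mathbb EH\le C-c\Sigma_1. \tag{13}
$$

*Step 3: replacing one observation.* For a list $y$ of $M-1$ observations, define
$$
h(y)(x,x')=e^{H(y,x')-H(y,x)}-1=\int\Big\{\frac{r_\theta(x')}{r_\theta(x)}-1\Big\}\,\Pi(d\theta\mid y,x). \tag{14}
$$
Let $h_k$ be the average of $h(X^*_{1:k-1},z_{k+1:M})$ as each $z_i$ ranges over row $i$ of $I$. It is $\mathcal G_{k-1}$-measurable. Define $h_k'$ in the same way using $I'$, and set
$$
\Sigma_2=\sum_{k=1}^M\mathbb E\|h_k(X_k^*,\cdot)\|^2.
$$

Moving row $k$ to the last position shows that $(h_k(X^*_k,\cdot),h'_k(X_k^*,\cdot))$ has the law of $(f_{k-1},f'_{k-1})$ in Lemma A.2, with $m=M-1$ and $f(y)=h(y)(X_M^*,\cdot)$. For $L\ge9$, that lemma and polarization give
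$$
\sum_k\mathbb E\langle h_k(X_k^*,\cdot),h_k'(X_k^*,\cdot)\rangle\ge\Sigma_2-\frac9{2L}\Sigma_2\ge\frac{\Sigma_2}2. \tag{15}
$$
Two applications of (12) give
$$
\sum_k\mathbb E\|h_k\|^2\le2\Sigma_2+C,\qquad\sum_k\mathbb E\|h_k(\cdot,X_k^*)\|^2\le4\Sigma_2+C. \tag{16}
$$

Now take
$$
T_k(\theta,x)=r_\theta(x)+\eta\int h_k(x,x')\{r_\theta(x')-r_\theta(x)\}\,P(dx').
$$
For $\eta\le c$, the ratio $T_k/r_\theta$ lies in $[1/2,3/2]$. Use $\log(1+s)\ge s-s^2$ for $|s|\le1/2$. Average the linear term first over $\vartheta$, by (14), and then over draws $k+1,\dots,M$. By (15),
$$
\sum_k\mathbb E\log\frac{T_k(\vartheta,X_k^*)}{r_\vartheta(X_k^*)}\ge(\eta/2-C\eta^2)\Sigma_2.
$$
On the right side of (10), conditioning replaces $r_\vartheta$ by $u'_{k-1}$. By Cauchy–Schwarz,
$$
\mathbb E\{PT_k(\vartheta,\cdot)-1\}\le\mathbb EP(u'_{k-1}-1)+\eta^2\mathbb E\|h_k\|^2+\mathbb E\|u_{k-1}'-1\|^2.
$$
By (9) and (16), these terms sum to at most $C\Sigma_1+2\eta^2\Sigma_2+C$. A small constant $\eta$ therefore gives $\mathbb EH\le C+C\Sigma_1-c\Sigma_2$.

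Put $\Sigma=1+\Sigma_1+\Sigma_2$. A suitable convex combination of the last bound and (13) gives $\mathbb EH\le C-c\Sigma$, which is the first assertion. The third assertion follows from (7).

*Step 4: variance of the Bayes factor.* Let $\bar H_k(x)$ be the average of $H(X^*_{1:k-1},x,z_{k+1:M})$ over rows $k+1,\dots,M$ of $I'$. Since $s\le e^s-1$, we have $\bar H_k(x')-\bar H_k(x)\le h_k'(x,x')$. Exchanging $x$ and $x'$ shows that
$$
\{\bar H_k(x)-\bar H_k(x')\}^2\le h_k'(x,x')^2+h_k'(x',x)^2.
$$
Given the data, reveal the draws one at a time. The $k$th martingale increment of $H$ is $\bar H_k(X_k^*)$ minus its conditional mean. Centering at $P\bar H_k$ instead can only increase the second moment. Hence
$$
\mathbb E\operatorname{var}(H\mid X_{1:N})\le\sum_k\mathbb E\big\{\|h_k'(X_k^*,\cdot)\|^2+\|h_k'(\cdot,X_k^*)\|^2\big\}\le5\Sigma_2+C.
$$
The last step swaps rows $k+1,\dots,M$ to replace $h_k'$ by $h_k$, and then uses (16).

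Finally, take $S$ and $S'$ to be two columns of $I'$. By exchangeability within rows, each of $H(I^0,S)$ and $H(I^0,S')$ has mean squared distance $\mathbb E\operatorname{var}(H\mid X_{1:N})$ from $\mathbb E(H\mid X_{1:N})$. The second assertion follows. ∎

**Completion of the proof.** For disjoint $I$ and $S$, put $f_I=\ell-\log g_I$ and
$$
W(I,S)=\sum_{i\in S}\{f_I(X_i)-Pf_I\},\qquad\Psi(I,S)=H(I,S)-MPf_I+\kappa.
$$
The Donsker–Varadhan inequality gives $\log m_M(X_S)\ge\sum_{i\in S}\ell(X_i)-\kappa$. Thus $\Psi\ge W$.

First work under $P^N$. Given $X_I$, the variable $W$ is a sum of i.i.d. centered terms bounded by $b=1+2\log\lambda$. Let $\sigma^2$ be its conditional variance.

- If $\sigma\le b$, Cantelli's inequality gives $W\ge-b$ with conditional probability at least $1/2$.
- If $\sigma>b$, the fourth moment of $W$ is at most $4\sigma^4$. By Hölder's inequality, $|W|$ has mean at least $\sigma/2$, so the positive part of $W$ has mean at least $\sigma/4$. By Cauchy–Schwarz, $W>0$ with conditional probability at least $1/16$.

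Let $\omega$ be the fraction of disjoint pairs $(I,S)$ with $W(I,S)\ge-b$. It is an average, over disjoint arrays $(I,I')$, of the corresponding fraction among the $L$ columns of $I'$. Those columns are independent given $X_I$. As in Hoeffding (1963), convexity bounds the mean of $e^{-s\omega}$ by $e^{-s/16+s^2/(8L)}$ for $s>0$. Hence
$$
\Pr(\omega<1/32)\le e^{-L/512}. \tag{17}
$$

Consider the symmetric event
$$
A=\{MP(\ell-\log p^*)>\kappa+\Delta\}\cap\{\omega\ge1/32\}.
$$
Suppose that $\Pr(A)\ge e^{-L}$. We show that then $\Delta\le C$. The law $Q=P^N(\cdot\mid A)$ is exchangeable and has $\mathrm{KL}(Q\|P^N)\le L$, so the lemmas apply to it.

Let $\mathbb E^*$ denote the average over disjoint pairs $(I,S)$ for fixed data. On $A$, we have $\Psi\ge-b$ for at least $1/32$ of the pairs. Therefore
$$
-b-\mathbb E^*\Psi\le32\,\mathbb E^*|\Psi-\mathbb E^*\Psi|.
$$
Since $p^*=\mathbb E^*g_I$, Jensen's inequality gives $-\mathbb E^*\Psi\ge\Delta-\mathbb E^*H$ on $A$. Let $\tilde\Psi$ be the value of $\Psi$ at an independently chosen pair. Taking expectations under $Q$,
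$$
\Delta\le b+\mathbb EH+32\,\mathbb E|\Psi-\tilde\Psi|. \tag{18}
$$

Because $3M(L+1)\le N$, there is always a third pair disjoint from both chosen pairs. By the triangle inequality, it suffices to bound $\mathbb E|\Psi(I,S)-\Psi(I',S')|$ when $I,I',S,S'$ are pairwise disjoint. Lemma A.3 gives
$$
\mathbb E|\Psi(I,S)-\Psi(I,S')|=\mathbb E|H(I,S)-H(I,S')|\le C\sqrt\Sigma.
$$
The remaining difference is
$$
V=\Psi(I,S')-\Psi(I',S')=\sum_{i\in S'}\{f(X_i)-Pf\},\qquad f=\log(g_{I'}/g_I).
$$
For fixed $f$ and $\eta\le1/b$, the mean of $e^{\eta|V|}$ under $P^M$ is at most $2e^{\eta^2M\|f\|^2}$. Apply the Donsker–Varadhan inequality given $X_{I\cup I'}$, followed by Lemmas A.1 and A.3. This gives $\eta\,\mathbb E|V|\le1+\log2+C\eta^2\Sigma$. With $\eta=1/(b\sqrt\Sigma)$, we get $\mathbb E|V|\le C\sqrt\Sigma$.

Substituting into (18) and using the first assertion of Lemma A.3,
$$
\Delta\le C-c\Sigma+C\sqrt\Sigma\le C.
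$$
So for a larger constant $\Delta$ we must have $\Pr(A)<e^{-L}$. Together with (17) and $L\ge N/(16M)$, this proves (6). ∎

### A.4 Proof of Theorem 3.5

**Construction.** For $\lambda'\in(1,\lambda]$, let $r$ be a random variable with mean one that takes the values $r_+=(1+\lambda')/2$ and $r_-=r_+/\lambda'$. Its variance is $\chi=(\lambda'-1)^2/(4\lambda')$.

An observation is $(Z,Y)$, with $Z$ uniform on $[0,1]$. The model is $Y\mid Z\sim\mathrm{Bern}(\epsilon\theta(Z))$, where $r_-\le\theta\le r_+$. For small $\epsilon$, likelihood ratios are at most $\lambda$. We take all likelihoods relative to $\theta\equiv1$, so one observation contributes $1+\{\theta(Z)-1\}\xi$, where $\xi=(Y-\epsilon)/(1-\epsilon)$.

Let $\nu_A$ be the prior under which $\theta$ is constant on each of $A$ equal bins, with values that are independent copies of $r$. Our priors mix a sequence $\nu_{A_j}$ with a point mass at a constant function $\theta_\circ$.

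**Part (a).** First choose $\lambda'$ so that
$$
\phi(1+q\chi)/q>\phi(1+\chi)/2. \tag{19}
$$
If $q>1/2$, this holds for $\lambda'$ near one, since $\phi(1+s)\sim s^2/2$. Otherwise $12/\lambda<q\le1/2$, and we take $\lambda'=\lambda$. Then $q\chi\ge q(\lambda-2)/4>11/4$, so $\log(1+q\chi)<q\chi/2$. The left side of (19) thus exceeds $\chi/2$, which exceeds the right side.

Let $P$ be the distribution with $\theta\equiv1$. For independent copies $\xi,\xi'$, put
$$
D(s)=-\mathbb E\log(1+s\chi\xi\xi')=\mathbb E\phi(1+s\chi\xi\xi')=\epsilon^2\phi(1+s\chi)+O(\epsilon^3).
$$
By (19), we can fix a small $\epsilon$ and a number $d$ with $D(1)/2<d<D(q)/q$.

Consider the prior $\nu_A$ alone, with $M\to\infty$ and $M/A\to\tau$. The marginal likelihood factorizes over bins. A bin with at most one observation contributes $1$, and a bin with two contributes $1+\chi\xi\xi'$. The logarithm of the contribution from $k$ observations is at most $k\log\lambda$ in absolute value. The Poisson limit of the bin counts and the bounded differences inequality give
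$$
-M^{-1}\log m_M\to\alpha(\tau)=\tau D(1)/2+O(\tau^2)\quad\text{in probability.}
$$

The number of the $N$ observations in the bin of a test point is asymptotically Poisson with mean $\tau/q$. If there are none, the bagged predictive is exact. If there is one, its ratio to the truth is $1+(M/N)\chi\xi\xi'$. The other cases have probability $O(\tau^2)$ and bounded loss. Hence, under $\nu_A$,
$$
\liminf\mathbb EK(p^*)\ge\tau D(q)/q-O(\tau^2). \tag{20}
$$

Every $\{r_-,r_+\}$-valued function has risk at least $d_*=\min_\pm\mathrm{KL}\{\mathrm{Bern}(\epsilon)\|\mathrm{Bern}(\epsilon r_\pm)\}>0$. Fix $\tau$ so small that $\alpha(\tau)<\tau d<d_*$ and the bound (20) exceeds $\tau d$. Choose the constant $\theta_\circ\in(1,r_+)$ with $K(p_{\theta_\circ})=\tau d$.

Set $A_1=4$ and $A_{j+1}=A_j^3$. Give $\nu_{A_j}$ prior weight $e^{-\sqrt{A_j}}$, and give $\theta_\circ$ the remaining mass, which exceeds $1/2$. Take $N=\lceil\tau A_j/q\rceil$ and let $j\to\infty$. The marginal likelihood of a bag has four parts:

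- Component $j$ contributes $\exp[-M\{\alpha(\tau)+o_P(1)\}]$.
- The point $\theta_\circ$ contributes $\exp[-M\{\tau d+o_P(1)\}]$.
- The earlier components contain $2^{A_{j-1}}=e^{o(M)}$ functions. By Hoeffding's inequality and a union bound, they contribute at most $\exp[-M\{d_*-o_P(1)\}]$.
- The later components contribute at most $2\lambda^M\exp(-A_j^{3/2})$.

So the posterior weight of component $j$ tends to one in probability, and hence in mean. Since likelihood ratios are bounded, $\mathbb EK(p^*)$ differs by $o(1)$ from its value under $\nu_{A_j}$ alone. By (20), its lower limit along this sequence exceeds $\tau d=K(p_{\theta_\circ})$.

**Part (b).** Take $\lambda'=\lambda$, and put $\beta=\epsilon qe^{-q}\log(1+\chi)/2$. Choose the constant $\theta_\circ\in(1,r_+)$ so close to one that $d=\mathrm{KL}\{\mathrm{Bern}(\epsilon\theta_\circ)\|\mathrm{Bern}(\epsilon)\}<\beta$, and let $P=P_{\theta_\circ}$.

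Set $A_1=2$ and $A_{j+1}=A_j^6$. Give $\nu_{A_j}$ weight $2^{-j-1}$ and $\theta_\circ$ weight $1/2$. Take $N=A_j^2$. With probability tending to one, the observations and the test point occupy distinct bins in every component $i>j$. Those components then predict $\mathrm{Bern}(\epsilon)$.

If observation $n$ appears $k_n$ times in the bag, each of those components has marginal likelihood $\prod_n\mathbb E_r[\{1+(r-1)\xi_n\}^{k_n}]$. Every factor is at least one, by Jensen's inequality. A factor equals $1+\chi$ when $k_n=2$ and $Y_n=1$, and the fraction of such $n$ tends to $\epsilon\theta_\circ q^2e^{-q}/2$. So the product exceeds $e^{\beta M}$ with probability tending to one. These components have total prior weight $e^{-o(M)}$.

There are $e^{o(M)}$ parameters in the rest of the prior. Apply Hoeffding's inequality to the sampling and to the resampling, with a union bound. Their log-likelihoods are all at most $M\{d+o_P(1)\}$. The components $i>j$ therefore dominate, and $\mathbb EK(p^*)\to d>0=K(p_{\theta_\circ})$ along this sequence. ∎

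### A.5 Proof of Proposition 3.6

If $\zeta\ge N^{-1/2}\log_2N$, use Example 2.1. By the central limit theorem, zeros outnumber ones by at least $\sqrt N$ with probability bounded away from zero. The better coin then has weight at most $2^{-\zeta\sqrt N}\le1/N$, so the excess risk is $2N^{-1/2}\log2-O(1/N)$.

Otherwise, put $\Delta=1/(\sqrt N\log_2N)$. Use the model $\{\mathrm{Bern}(1/2),\mathrm{Bern}(1/2+\Delta)\}$, and let every observation equal one. The posterior odds are $(1+2\Delta)^{\zeta N}\le e^2$, so the excess risk is at least $\Delta/(1+e^2)$. ∎

## References

Audibert, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. *NeurIPS 20*.

Barron, A. R. (1987). Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*. Springer.

Barron, A. R. (1998). Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. *Bayesian Statistics 6*.

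Bühlmann, P. (2014). Discussion of Big Bayes Stories and BayesBag. *Statist. Sci.* 29.

Bühlmann, P. and Yu, B. (2002). Analyzing bagging. *Ann. Statist.* 30.

Buja, A. and Stuetzle, W. (2006). Observations on bagging. *Statist. Sinica* 16.

Catoni, O. (2004). *Statistical Learning Theory and Stochastic Optimization*. Springer.

Compton, S., Lugosi, G., Mourtada, J., Qian, J. and Zhivotovskiy, N. (2026). Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.

Csiszár, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.* 12.

Dai, D., Rigollet, P. and Zhang, T. (2012). Deviation optimal learning using greedy Q-aggregation. *Ann. Statist.* 40.

Diaconis, P. and Freedman, D. A. (1993). Nonparametric binary regression: a Bayesian approach. *Ann. Statist.* 21.

Fushiki, T. (2005). Bootstrap prediction and Bayesian prediction under misspecified models. *Bernoulli* 11.

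Grünwald, P. (2012). The safe Bayesian: learning the learning rate via the mixability gap. *ALT*.

Grünwald, P. and Langford, J. (2007). Suboptimal behavior of Bayes and MDL in classification under misspecification. *Mach. Learn.* 66.

Grünwald, P. and Mehta, N. (2020). Fast rates for general unbounded loss functions: from ERM to generalized Bayes. *JMLR* 21.

Grünwald, P. and van Ommen, T. (2017). Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. *Bayesian Anal.* 12.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.

Høgsgaard, M. M., Rebeschini, P. and Wegel, T. (2026). Aggregation with exponential weights is optimal in expectation. arXiv:2607.02247.

Huggins, J. H. and Miller, J. W. (2019). Robust inference and model criticism using bagged posteriors. arXiv:1912.07104.

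Huggins, J. H. and Miller, J. W. (2023). Reproducible model selection using bagged posteriors. *Bayesian Anal.* 18.

Huggins, J. H. and Miller, J. W. (2024). Reproducible parameter inference using bagged posteriors. *Electron. J. Stat.* 18.

Kleijn, B. J. K. and van der Vaart, A. W. (2006). Misspecification in infinite-dimensional Bayesian statistics. *Ann. Statist.* 34.

Larsen, K. G. (2023). Bagging is an optimal PAC learner. *COLT*.

Lecué, G. and Mendelson, S. (2013). On the optimality of the aggregate with exponential weights for low temperatures. *Bernoulli* 19.

Lecué, G. and Rigollet, P. (2014). Optimal learning with Q-aggregation. *Ann. Statist.* 42.

McLatchie, Y., Chérief-Abdellatif, B.-E., Frazier, D. T. and Knoblauch, J. (2025). Predictively oriented posteriors. arXiv:2510.01915.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.

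van der Hoeven, D., Zhivotovskiy, N. and Cesa-Bianchi, N. (2023). High-probability risk bounds via sequential predictors. arXiv:2308.07588.

Xu, A. and Raginsky, M. (2017). Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS 30*.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27.

Zhang, T. (2006). From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.* 34.
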